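\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\alg}{\mathsf{alg}}
\newcommand{\Reg}{\mathfrak{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\tO}{\widetilde{\mathcal{O}}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cN}{\mathcal{N}_\Theta}
\newcommand{\hth}{\widehat\theta}
\newcommand{\one}{\mathbf{1}}

\title{A Short Proof of Optimal Dynamic Regret for Transformers\\ in Non-Stationary Reinforcement Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Chen, Ito and Imaizumi stated that a pretrained ``non-continuous'' transformer attains dynamic regret $\tO(\min\{\sqrt{JT},\Delta^{1/3}T^{2/3}+\sqrt T\})$, up to training and approximation errors. Their argument approximates the MASTER algorithm and imports both its regret theorem and a pretraining theorem. We give a short proof that imports neither. It uses one restart test: start again when some stretch of rewards is well above the running average. A counting argument bounds the regret, and one feedforward layer computes the schedule and the test exactly, within the stated network size. The original statement allows base learners with regret $t^p$ for any $p\in[1/2,1)$. We obtain its bound for $p=1/2$. For $p>1/2$ we show that the stated rate is false and prove the theorem with corrected exponents.
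\end{abstract}

\section{Introduction}

A transformer that reads an interaction history can act as a reinforcement learning algorithm while its weights stay fixed. \citet{lin} proved regret bounds for such models after supervised pretraining. When rewards change over time, the model must also decide which part of the history to discard.

\citet{cii}, henceforth CII, studied this problem with a \emph{non-continuous transformer}, which keeps several copies of its input and can erase stored information. The argument for their Theorem~1 has three parts: an approximation of the MASTER algorithm by network blocks, the regret theorem for MASTER \citep{wl}, and the pretraining theorem of \citet{lin}. Much of the work lies in the two cited theorems. This raises a question: \emph{can the regret bound be proved directly?}

\paragraph{Our study.}
We replace MASTER by a simpler rule and analyze that rule from scratch. The only concentration result we use is the Azuma--Hoeffding inequality. Table~\ref{tab} compares the two arguments. Our contributions are the following.
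\begin{enumerate}
\item \emph{A reduction with one test.} The test reads only rewards, and the base learner needs only a bound in expectation. One count handles both the number of changes $J$ and their total size $\Delta$.
\item \emph{An exact implementation.} A single ReLU identity puts all the control logic into one feedforward layer. There are no approximation errors to track.
\item \emph{The regret bound.} Under the assumptions printed in CII, the training and approximation terms can be dropped (Theorem~\ref{thm:main}). If only the teacher is assumed to learn well, a short likelihood argument gives a bound with a training term (Theorem~\ref{thm:teacher}).
\item \emph{The scope of the statement.} The printed theorem is false for $p>1/2$. It is also false if read as a claim about the likelihood maximizer run with no scheduling or restarts (Proposition~\ref{prop:false}). We therefore prove it for the non-continuous model, made precise in Section~\ref{sec:tf}, and change the rate only when $p>1/2$.
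\end{enumerate}

\begin{table}[t]
\centering
\begin{tabular}{l||l|l}
 & CII, with MASTER & This paper\\ \hline
Restart tests & two, using optimistic estimates & one, using rewards\\
Time structure & epochs split into doubling blocks & epochs\\
Implementation & approximate, several blocks & exact, one layer\\
Imported theorems & MASTER regret; pretraining bound & Azuma--Hoeffding
\end{tabular}
\caption{Ingredients of the two arguments.}
\label{tab}
\end{table}

\subsection{Related Works}

\paragraph{In-context reinforcement learning}
The pretraining framework is due to \citet{lin}, and our proof of Theorem~\ref{thm:teacher} is a version of the standard Hellinger argument that they use. Running a restart scheme inside a transformer, with duplicated inputs and bookkeeping coordinates, is the idea of CII. Their theorem is restated in the survey of \citet{survey}. We know of no other proof of it.

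\paragraph{Non-stationary reinforcement learning}
Random exploration at several time scales goes back to \citet{ago} and \citet{cllw}. The closest work to ours is \citet{wl}. From it we take the dyadic instances, the priority given to the shortest instance, and the notion of a nearly stationary interval. Our test descends from their Test~1, and our rates are those of their Theorem~2. \citet{sk} let the scheduling probability decay with the time since the last restart, as we do. \citet{wang} observed that an inflated running average can serve as the optimistic estimate in MASTER, given a high-probability regret bound. What we add is the single test and its analysis from an expected regret bound. For adversarial bandits with finitely many arms, \citet{zhang} recently obtained adaptive switching regret with a different dyadic scheme.

\subsection{Notation}

Intervals consist of integers, and $\sigma(x)=\max\{x,0\}$. The average of a sequence $(y_t)$ over an interval $I$ is $\bar y_I$. Throughout, $T\ge2$ and $\lambda=\lceil\log_2T\rceil+1$. A \emph{scale} is one of the $\lambda$ numbers $\ell=1,2,4,\dots,2^{\lambda-1}$. Constants in $\cO$ are absolute, and $\tO$ also omits logarithmic factors.

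\section{Problem Setup}

\subsection{Learning Setup}

In round $t\le T$ the learner sees a state $s_t$, takes one of $A$ actions $a_t$, and receives a reward $r_t\in[-1,1]$ with conditional mean $\mu_t(s_t,a_t)$. The spaces are the same in every round. Reward laws and transitions may vary with $t$ and are fixed in advance. Put $r_t^*=\max_{s,a}\mu_t(s,a)$. The dynamic regret is
\[
\Reg_\alg(T)=\E\sum_{t=1}^T(r_t^*-r_t)\le 2T .
\]
Fix a non-stationarity measure, that is, numbers $\Delta(t)\ge\max_{s,a}|\mu_t(s,a)-\mu_{t+1}(s,a)|$. Write
\[
\Delta_{[s,e]}=\sum_{t=s}^{e-1}\Delta(t),\qquad \Delta=\Delta_{[1,T]},\qquad J=1+\#\{t<T:\Delta(t)\ne0\}.
\]
On an interval $I$, the value $r_t^*$ varies by at most $\Delta_I$.

\subsection{Transformer}\label{sec:tf}

A layer applies the following two updates to the tokens $\mathbf h_i\in\mathbb R^D$:
\[
\mathbf h_i\leftarrow \mathbf h_i+\frac1i\sum_{m=1}^M\sum_{j\le i}\sigma(\langle \mathbf Q_m\mathbf h_i,\mathbf K_m\mathbf h_j\rangle)\mathbf V_m\mathbf h_j,
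\qquad
\mathbf h_i\leftarrow \mathbf h_i+\mathbf W_2\,\sigma(\mathbf W_1\mathbf h_i).
\]
An \emph{ordinary transformer} $\theta$ has $L$ layers, each with $D'$ hidden units. Its norm $\|\theta\|$ is the maximum over layers of
\[
\max_m\max\{\|\mathbf Q_m\|,\|\mathbf K_m\|\}+\sum_m\|\mathbf V_m\|+\|\mathbf W_1\|+\|\mathbf W_2\|,
\]
where matrices carry the operator norm.

The non-continuous transformer of CII (Appendix~E.1) has one copy of the input per scale, five auxiliary entries per copy, and five shared entries. Auxiliary entries pass from one step to the next and are zeroed when a test fails. We use the following precise version.

\begin{definition}[Non-continuous transformer]\label{def:nc}
There are $\lambda$ copies. Each has a \emph{context}, which is a list of tokens in $\mathbb R^{D_0}$, and five real \emph{registers}, including a random input and a gate. Five more registers are shared, including a constant input, a reward input and a test register. Contexts start empty and registers start at zero.

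State tokens and action--reward tokens arrive alternately. For each token, the inputs are set to independent uniform elements of $[1,T]$, the constant $1$, and the token's reward ($0$ for a state). The token is duplicated into all copies, stacked with the registers, and passed through the layers. The heads of a copy attend to its context followed by the new token. The output registers are carried to the next step, and they act as follows.
\begin{itemize}
\item After a state token, the unique copy with a positive gate supplies the action distribution. Only that copy appends the two tokens of this round to its context.
\item After an action--reward token, every copy with a positive gate is emptied. If the test register is positive, all copies are emptied and all registers are zeroed.
\end{itemize}
\end{definition}

In CII the tests are a primitive of the architecture and the running sums come with the input. Here the weights must compute both. Three further conventions should be made explicit.
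\begin{enumerate}
\item \emph{Sizes are counted per copy}, with all shared parts included. This is how the bound $D\le D_0+10$ of CII has to be read, since their construction has total dimension $(D_0+5)\lambda+5$. Ours has the same total dimension.
\item \emph{The active rounds of a copy are concatenated}, as in Figure~2 of CII. Proposition~\ref{prop:ordinary} shows that an ordinary transformer of larger size can do the gating, carrying and erasing itself.
\item \emph{Random numbers are inputs.} CII compute an empirical distribution function of the tokens and then treat its values as uniform draws. Those values are constant when the tokens are, so we do not use this step.
\end{enumerate}

\subsection{Algorithm Induced by a Transformer}

Let $x$ be a history followed by the current state, embedded as tokens. The policy $\alg_\theta(\cdot|x)$ is the softmax of a linear readout of the last output token. Let $\Theta$ be a finite class of ordinary transformers with sizes $D_0,M_0,L_0,D_0'$ and norm at most $C_0$. Pretraining uses $N$ independent trajectories of an offline algorithm $\alg_0$, with labels $\bar a_t^i$ from a base algorithm $\alg_B$:
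\begin{equation}\label{eq:mle}
\hth\in\operatorname*{argmax}_{\theta\in\Theta}\sum_{i=1}^N\sum_{t=1}^T\log\alg_\theta(\bar a_t^i|x_t^i).
\end{equation}
The conditional law of a label given $x$ is denoted by $\overline\alg_B(\cdot|x)$.

A \emph{controller} is a set of extra hidden units that read and write only registers. Given a controller, $\theta^+$ denotes the non-continuous transformer that consists of the controller and the weights $\theta$ in every copy.

\section{Main Result}\label{sec:main}

\subsection{Preparation}

Fix $p\in[1/2,1)$. The following are the two assumptions of CII, with their function $C(t)$ equal to $t^p$.

\begin{assumption}[Non-stationarity]\label{as:1}
For every $\theta\in\Theta$, the policy $\alg_\theta$ has auxiliary outputs $\tilde r_t\in[0,1]$ with the following property. With probability at least $1-1/T$, every $t$ with $\Delta_{[1,t]}\le t^{p-1}$ satisfies
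\[
\tilde r_t\ge\min_{u\le t}r_u^*-\Delta_{[1,t]},
\qquad
\sum_{u\le t}(\tilde r_u-r_u)\le t^p+t\Delta_{[1,t]}.
\]
\end{assumption}

As in any use of MASTER, including that of CII, this is a property of each fresh instance of the policy. It holds, conditionally on the past, for an instance run on any fixed set of rounds while other instances play the remaining rounds. An instance counts only its own rounds, and variation is measured over the interval they span.

\begin{assumption}[Realizability]\label{as:2}
Some $\theta^*\in\Theta$ satisfies $|\log\alg_{\theta^*}(a|x)-\log\overline\alg_B(a|x)|<\varepsilon$ for all $a$ and $x$.
\end{assumption}

Let $\cN$ be the least size of a subset of $\Theta$ that approximates every $\log\alg_\theta$ uniformly within $(NT)^{-2}$. The distribution ratio of two algorithms is
\[
\cR_{\alg_1,\alg_2}=\E_{\alg_1}\prod_{t=1}^T\frac{\alg_1(a_t|\text{past})}{\alg_2(a_t|\text{past})}.
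\]
It is at least $1$ by Jensen's inequality. Finally, put
\[
\Psi_p=\min\Bigl\{J^{1-p}T^p,\ \Delta^{\frac{1-p}{2-p}}T^{\frac1{2-p}}+T^p\Bigr\},
\quad\text{so that}\quad
\Psi_{1/2}=\min\bigl\{\sqrt{JT},\ \Delta^{1/3}T^{2/3}+\sqrt T\bigr\}.
\]

\subsection{Regret Bound}

\begin{theorem}\label{thm:main}
There is a controller, depending only on $T$ and $p$, for which $\hth^+$ has
\begin{equation}\label{eq:size}
D=D_0+10,\quad M=M_0,\quad L=L_0,\quad D'=D_0'+\cO(T\log T),\quad \text{norm}\le C_0+\tO(T^{3/2}).
\end{equation}
Under Assumption~\ref{as:1}, for every training sample,
\[
\Reg_{\alg_{\hth^+}}(T)=\cO(\lambda^4\Psi_p).
\]
\end{theorem}

For $p=1/2$, the next statement is Theorem~1 of CII in the model of Section~\ref{sec:tf}. It holds with probability one, and Assumption~\ref{as:2} is not needed.

\begin{corollary}\label{cor}
Let Assumption~\ref{as:1} hold, and let $\varepsilon>0$ and $\delta\in(0,1)$. Then $\hth$ induces a transformer with $D\le D_0+10$, $M=\max\{M_0,2\}$, $L=L_0$, $D'=\cO(\max\{D_0',T\log_2T/\varepsilon\})$ and norm $\tO(C_0+\sqrt{T\log_2T/\varepsilon})$, whose dynamic regret is
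\begin{equation}\label{eq:cii}
\tO\Biggl(T^2\sqrt{\cR}\Biggl(\sqrt{\frac{\log(\cN T/\delta)}N}+\sqrt\varepsilon\Biggr)+\varepsilon AT+\Psi_p\Biggr).
\end{equation}
Here $\cR$ is the distribution ratio of its policy to $\overline\alg_B$.
\end{corollary}

Theorem~\ref{thm:main} has no training term because CII impose Assumption~\ref{as:1} on all of $\Theta$. One may prefer to impose it only on the teacher. The labels must then be given on the contexts that the network will actually see. Run the controller along each offline trajectory with independent random inputs. Let $x_t^i$ be the selected context followed by the state, and draw $\bar a_t^i\sim\overline\alg_B(\cdot|x_t^i)$. Then \eqref{eq:mle} is maximum likelihood over $\{\theta^+:\theta\in\Theta\}$. Its labels come from the expert $\alg_E$ that applies $\overline\alg_B$ to the selected context.

\begin{theorem}\label{thm:teacher}
Suppose that $\overline\alg_B$ has the property in Assumption~\ref{as:1}, that Assumption~\ref{as:2} holds, and that $\hth$ is trained as just described. With probability at least $1-\delta$, the regret of $\alg_{\hth^+}$ satisfies \eqref{eq:cii} with $\cR=\cR_{\alg_E,\alg_0}$ and without the term $\varepsilon AT$. The expectation defining $\cR$ includes the random inputs.
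\end{theorem}

These three statements are proved in Appendix~\ref{app:main}.

\section{Proof Outline}\label{sec:outline}

Theorem~\ref{thm:main} follows from two propositions. The first bounds the regret of a restart rule, and the second implements the rule. Both are proved in Appendix~\ref{app:outline}.

\subsection{Operation for Non-Stationary Environments}\label{sec:rule}

Set
\[
b=24\lambda,\qquad c=11\lambda b,\qquad q_j=\lceil Tj^{p-1}\rceil/T.
\]
The sequence $q_j$ is non-increasing, $q_1=1$, and $j^{p-1}\le q_j\le2j^{p-1}$ for $j\le2T$. Given a policy $\pi$, we define a policy $\pi^+$ that runs in epochs. Each epoch numbers its rounds from $1$.

\paragraph{Window scheduler:}
The \emph{cells} are the intervals $[(j-1)\ell+1,j\ell]$, where $\ell$ is a scale and $j\ge1$. When the $j$th cell of a scale begins, it is \emph{marked} independently with probability $q_j$. Each marked cell owns a fresh instance of $\pi$. A round is played and observed only by the instance of the shortest marked cell containing it. Such a cell exists because $q_1=1$.

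\paragraph{Test and restart mechanism:}
The epoch ends after its round $t$ if some cell $I\subseteq[1,t]$ satisfies
\begin{equation}\label{eq:test}
\bar r_I>\bar r_{[1,t]}+c|I|^{p-1}.
\end{equation}

\begin{proposition}[Regret of the rule]\label{prop:rule}
If $\pi$ has the property in Assumption~\ref{as:1}, then $\Reg_{\pi^+}(T)=\cO(\lambda^4\Psi_p)$.
\end{proposition}

The idea is that the regret up to time $t$ equals $\sum_{u\le t}(r_u^*-\bar r_{[1,t]})$. Suppose $r^*$ is well above $\bar r_{[1,t]}$ on many nearly stationary cells of one scale. One of them is likely to be marked and to collect rewards close to $r^*$, which triggers the test. So while the test is silent, there are few such cells at every scale.

\subsection{Transformers for Computing the Operation}

\begin{proposition}[Exact implementation]\label{prop:net}
There is a controller, depending only on $T$ and $p$, such that for every $\theta\in\Theta$ the network $\theta^+$ satisfies \eqref{eq:size} and $\alg_{\theta^+}=(\alg_\theta)^+$.
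\end{proposition}

At any fixed time, the rule updates its statistics with $\cO(\lambda)$ ReLU units. We place the units for all times side by side and let a clock switch on the right ones.

\section{Conclusion}

The dynamic regret bound for non-continuous transformers follows from one restart test, a count over scales, and a clocked feedforward layer. As in CII, the control logic is constructed by hand. Whether gradient training finds such a controller is not addressed here.

\appendix

\section{Limitation and Discussion}

The proofs in Appendices~\ref{app:main} and~\ref{app:outline} do not use this appendix.

\paragraph{Constants}
Our threshold $c$ is large. The practical objections to MASTER raised by \citet{ghv} apply to our rule too.

\paragraph{The printed statement}
CII state \eqref{eq:cii} with $\Psi_{1/2}$ in place of $\Psi_p$ for every $p$. Their Appendix~D.2 invokes only the case $p=1/2$ of the MASTER theorem.

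\begin{proposition}\label{prop:false}
Under Assumptions~\ref{as:1} and~\ref{as:2}, the bound \eqref{eq:cii} with last term $\Psi_{1/2}$ can fail in each of these cases:
(i) $p>1/2$, however instances of $\alg_{\hth}$ are scheduled and restarted;
(ii) $p=1/2$, and $\alg_{\hth}$ is run alone.
\end{proposition}

\begin{proof}
In both examples, take $\Theta=\{\theta\}$, $\alg_B=\alg_\theta$, $N=T^4$ and $\varepsilon=T^{-4}$. There is one state, rewards are deterministic, $J\le2$ and $\cR=1$. The claimed bound is therefore $\tO(\sqrt T)$.

(i) Take $T$ arms. One always pays $T^{p-1}$ and the others pay $0$. Let $\alg_\theta$ be uniform and $\tilde r_t=T^{p-1}$. Assumption~\ref{as:1} holds because $tT^{p-1}\le t^p$. Any schedule of uniform instances plays uniformly, so its regret is $(T-1)T^{p-1}\ge T^p/2$.

(ii) Take $T$ even and two arms, which pay $(1,0)$ up to time $T/2$ and $(0,1)$ afterwards. Give a token the vote $+1$ if $(a,r)\in\{(1,1),(2,0)\}$, the vote $-1$ for the other pairs, and the vote $0$ if it is a state. One head with constant score computes the mean vote $v$. Let the logits be $\Lambda(v+1/(4T))$ and $0$, with $\Lambda$ large. With probability at least $1-1/T$, the policy plays arm $1$ exactly when the vote total is non-negative. An instance whose rounds do not span the switch then errs at most once, so Assumption~\ref{as:1} holds with $\tilde r_t=1$. Run from the start, the policy plays arm $1$ throughout on this event. Its regret is at least $(T-1)/2$.
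\end{proof}

\paragraph{Ordinary transformers}
The gates and registers of Definition~\ref{def:nc} can be removed at a polynomial cost in size. We do not claim the sizes \eqref{eq:size} for ordinary transformers.

\begin{proposition}\label{prop:ordinary}
Let the state and reward spaces be finite. Append to token $i$ the numbers $i,i^2$ and the inputs of Definition~\ref{def:nc}. Then an ordinary transformer reading the whole history computes $\alg_{\theta^+}$ exactly, with $D=2D_0+\cO(\lambda)$, $M=\max\{M_0,2\}$, $L=2L_0+\cO(T)$ and $D'=\cO(D_0+D_0'+T^2)$.
\end{proposition}

\begin{proof}
All quantities take finitely many values. For large $\Lambda$ we therefore have $\one[y>0]=\sigma(\Lambda y)-\sigma(\Lambda y-1)$, and $gy=\sigma(y-\Lambda(1-g))$ for $y\ge0$ and $g\in\{0,1\}$. Add registers holding the length of each context and the number of times it has been emptied. From these and the gates we obtain an integer $u_i=\cO(\lambda T)$ naming the instance that keeps token $i$, and the position $k_i$ of the token in that instance's context. By Proposition~\ref{prop:net} and the two identities, $\cO(1)$ feedforward layers compute the registers after step $i$, including $u_i$ and $k_i$, from the inputs and the registers after step $i-1$.

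Two heads with scores $i(j-i+2)$ and $i(j-i+1)$ and values $y_j$ and $-2y_j$ deliver $y_{i-1}$ to token $i$, where $y_0=0$. Use them to copy the preceding token's registers to scratch coordinates. Then recompute the token's own registers and clear the scratch. After $i$ repetitions the first $i$ tokens are correct, so $2T$ repetitions suffice. Next obtain $u_i^2$ and $i^2/k_i$ by table lookup, applying \eqref{eq:switch} below to the integers $u_i$ and $2Ti+k_i$.

Replace each layer of $\theta$ by two layers. The first subtracts $\Lambda(u_i-u_j)^2$ from every attention score and writes its output to scratch. This gives $k_i/i$ times the required attention increment. The second has one head with score $i^2/k_i-\Lambda(i-j)$, whose value is the scratch block. Only $j=i$ contributes, and the head adds exactly the required increment. The feedforward part then applies that of $\theta$ and clears the scratch.
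\end{proof}

\section{Proofs in Section~\ref{sec:main}}\label{app:main}

\subsection{Proof of Theorem~\ref{thm:main}}
Since $\hth\in\Theta$, Proposition~\ref{prop:rule} applies to $\pi=\alg_{\hth}$. By Proposition~\ref{prop:net}, the network $\hth^+$ has the sizes \eqref{eq:size} and plays $\pi^+$. \qed

\subsection{Proof of Corollary~\ref{cor}}
Add a zero head if $M_0=1$. If $\varepsilon\le T^{-2}$, the sizes \eqref{eq:size} are within the required bounds, and Theorem~\ref{thm:main} applies. If $\varepsilon>T^{-2}$, then $T^2\sqrt{\cR\varepsilon}>T$. In that case every policy satisfies \eqref{eq:cii}, and no controller is needed. \qed

\subsection{Proof of Theorem~\ref{thm:teacher}}
Write $\pi=\overline\alg_B$ and $\rho=(NT)^{-2}$, so that $\alg_E=\pi^+$. Define
\[
d_\theta(x)=1-\sum_a\sqrt{\pi(a|x)\alg_\theta(a|x)},\qquad
e_\theta=\frac1T\sum_{t}\E_{\alg_0}d_\theta(x_t),\qquad
Z_\theta=\sum_{i,t}\log\frac{\alg_\theta(\bar a_t^i|x_t^i)}{\pi(\bar a_t^i|x_t^i)}.
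\]
The trajectories are independent, so the AM--GM inequality within each of them gives $\E\exp(Z_\theta/(2T))\le(1-e_\theta)^N\le\exp(-Ne_\theta)$. By Markov's inequality and a union bound, with probability at least $1-\delta$ every $\theta$ in a minimal $\rho$-cover satisfies
\[
Ne_\theta\le-Z_\theta/(2T)+\log(\cN/\delta).
\]
Choose $\theta$ in the cover within $\rho$ of $\hth$. Since $Z_{\hth}\ge Z_{\theta^*}\ge-NT\varepsilon$, we have $Z_\theta\ge-NT(\varepsilon+\rho)$. Hence $e_\theta\le(\varepsilon+\rho)/2+\log(\cN/\delta)/N$.

The total variation distance between $\pi(\cdot|x)$ and $\alg_{\hth}(\cdot|x)$ is at most $\sqrt{2d_\theta(x)}+\rho$. Couple the runs of $\alg_E$ and $\alg_{\hth^+}$ round by round, using the same random inputs. By a change of measure and Cauchy--Schwarz, they ever differ with probability at most
\[
\sum_t\E_{\alg_E}\bigl[\sqrt{2d_\theta(x_t)}+\rho\bigr]\le T\sqrt{2\cR e_\theta}+T\rho .
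\]
Their regrets differ by at most $2T$ times this quantity, which is within the first term of \eqref{eq:cii}. Proposition~\ref{prop:rule} bounds the regret of $\alg_E$. \qed

\section{Proofs in Section~\ref{sec:outline}}\label{app:outline}

\subsection{Regret of the Rule (Proposition~\ref{prop:rule})}

Call an interval $I$ \emph{calm} if $\Delta_I\le|I|^{p-1}$. Subintervals of a calm interval are calm. For a set $U$ of rounds, put
\[
G(U)=\sum_{t\in U}\bigl(r_t^*-\mu_t(s_t,a_t)\bigr).
\]
Every summand is non-negative.

Until Step~4 we consider one epoch and condition on everything before it. Let $H\le T$ be the number of rounds that remain. For the analysis, let the scheduler run through all $H$ rounds, ignoring the test. The actual epoch is the initial part $[1,\tau]$ of this run, where $\tau$ is the first time that \eqref{eq:test} holds, or $H$ if there is no such time.

\begin{lemma}\label{lem}
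Let $I'\subseteq[1,H]$ be a calm initial segment of a cell $I$. Conditionally on the history before $I$ and on $I$ being marked, $\E\,G(I')\le b|I|^p$.
\end{lemma}

\begin{proof}
Each round of $I'$ is played by a marked cell $Q\subseteq I$. Condition also on all marks. Then $Q$ plays a fixed set $U\subseteq I'$ of $k\le|Q|$ rounds. If $k\ge1$, then $\Delta_{I'}\le k^{p-1}$, so Assumption~\ref{as:1} applies. With probability at least $1-1/T$, it gives $\tilde r_t\ge r_t^*-2\Delta_{I'}$ on $U$, and hence
\[
\sum_{t\in U}(r_t^*-r_t)\le k^p+3k\Delta_{I'}\le4k^p .
\]
This sum never exceeds $2T$, so $\E\,G(U)\le4k^p+2\le6|Q|^p$.

Now average over the marks. Since $q_j$ is non-increasing and $q_1=1$, the expected number of marked cells of length $\ell$ in $I$ is at most $\sum_{j\le|I|/\ell}q_j\le4(|I|/\ell)^p$. Each of the $\lambda$ scales thus contributes at most $24|I|^p$.
\end{proof}

\paragraph{Step 1. Two likely events.}
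Call a calm cell $I\subseteq[1,H]$ \emph{successful} if it is marked and $G(I)\le2b|I|^p$. By Lemma~\ref{lem} and Markov's inequality, a calm cell with index $j$ is successful with probability at least $j^{p-1}/2$, given the history before it. Consider the following events.
\begin{itemize}
\item[(a)] Every interval $I\subseteq[1,H]$ satisfies $\bigl|\sum_{t\in I}(r_t^*-r_t)-G(I)\bigr|\le b|I|^p$.
\item[(b)] For every $t\le H$ and every scale $\ell\le t$, put $m=\lceil8\lambda(t/\ell)^{1-p}\rceil$. If $[1,t]$ contains at least $m$ calm cells of length $\ell$, then one of the $m$ with the largest values of $\bar r^*_I$ is successful. Ties are broken by position.
\end{itemize}
By Azuma--Hoeffding and $p\ge1/2$, a given interval violates (a) with probability at most $2\exp(-b^2/8)$. For a given pair $(t,\ell)$, the $m$ cells in (b) are fixed and disjoint, and their indices are at most $t/\ell$. Taking them in time order, they all fail with probability at most $\exp(-m(t/\ell)^{p-1}/2)\le\exp(-4\lambda)$. So (a) and (b) both hold except with probability at most $3T^2\exp(-4\lambda)\le1/(4T)$.

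\paragraph{Step 2. A false alarm has probability at most $1/2$.}
Let $[1,h]$ be the longest calm initial segment of $[1,H]$. Suppose that (a) holds and that a cell $I$ satisfies \eqref{eq:test} at a time $t\le h$. Since $\bar r_I^*-\bar r^*_{[1,t]}\le t^{p-1}\le|I|^{p-1}$, applying (a) to $I$ and to $[1,t]$ gives
\[
c|I|^{p-1}<\bar r_I-\bar r_{[1,t]}\le3b|I|^{p-1}+G([1,t])/t .
\]
Thus $G([1,t])>(c-3b)t^p\ge8\lambda bt^p$. For the scale $\ell$ with $\ell/2<t\le\ell$, it follows that
\[
G([1,\min\{\ell,h\}])>4\lambda b\ell^p .
\]
The cell $[1,\ell]$ is always marked. By Lemma~\ref{lem} and Markov's inequality, the last display has probability at most $1/(4\lambda)$ for each scale. Summing over scales and adding the probability that (a) fails, the test fires by time $h$ with probability at most $1/2$.

\paragraph{Step 3. Regret of one epoch.}
Let $k$ be the largest number of disjoint non-calm intervals in $[1,\tau]$. Assume (a), (b) and $\tau>1$. Put $t=\tau-1$ and $y=\bar r_{[1,t]}$. For each scale, let
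\[
n_\ell=\#\{u\le t:\ r_u^*-y>2c\ell^{p-1}\}.
\]
Let $\ell\le t$. The test did not fire at time $t$, so by (a) every successful cell $I\subseteq[1,t]$ of length $\ell$ satisfies
\[
\bar r_I^*\le\bar r_I+3b\ell^{p-1}\le y+(c+3b)\ell^{p-1}.
\]
By (b), the same upper bound on $\bar r_I^*$ holds for all but at most $m$ of the calm cells of length $\ell$ in $[1,t]$. A calm cell obeying this bound contributes nothing to $n_\ell$, because $r^*$ varies by at most $\ell^{p-1}$ on it and $3b+1\le c$. What remains is at most $m$ calm cells, at most $k$ non-calm cells, and one incomplete cell. Therefore
\[
n_\ell\le m\ell+\min\{t,(k+1)\ell\}
\le9\lambda t^{1-p}\ell^p+t^p\bigl((k+1)\ell\bigr)^{1-p}
\le10\lambda(k+1)^{1-p}t^p\ell^{1-p},
\]
where the last step uses $\ell\le t$ and $p\ge1/2$. The final bound also holds for $\ell>t$, since $n_\ell\le t$.

Every number $x\le2$ satisfies
\[
x\le2ct^{p-1}+\sum_\ell4c\ell^{p-1}\one[x>2c\ell^{p-1}].
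\]
Indeed, if no indicator equals $1$, the largest scale gives $x\le2ct^{p-1}$. Otherwise the smallest $\ell$ whose indicator equals $1$ is at least $2$, and $x\le2c(\ell/2)^{p-1}\le4c\ell^{p-1}$. Taking $x=r_u^*-y$ and summing over $u$, we obtain
\[
\sum_{u\le t}(r_u^*-r_u)=\sum_{u\le t}(r_u^*-y)\le2ct^p+40c\lambda^2(k+1)^{1-p}t^p .
\]
Round $\tau$ adds at most $2$. The failure of (a) or (b) adds at most $1/2$ in expectation. Since $c=\cO(\lambda^2)$, the conditional expected regret of the epoch is at most
\begin{equation}\label{eq:epoch}
\cO(\lambda^4)\;\E\bigl[(k+1)^{1-p}\tau^p\bigr].
\end{equation}

\paragraph{Step 4. Summing over epochs.}
Let $K$ be the largest number of disjoint non-calm intervals in the whole horizon, and let $\nu$ be the number of epochs. By Step~2, each epoch is non-calm or final with conditional probability at least $1/2$. At most $K+1$ epochs are of this kind, so $\E\nu\le2(K+1)$. The values of $k$ over all epochs sum to at most $K$, and the lengths $\tau$ sum to $T$. Summing \eqref{eq:epoch} and applying the inequalities of H\"older and Jensen gives
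\[
\Reg_{\pi^+}(T)\le\cO(\lambda^4)\,\E\bigl[(K+\nu)^{1-p}\bigr]T^p\le\cO(\lambda^4)(K+1)^{1-p}T^p .
\]
Take $K$ disjoint non-calm intervals. Each contains a change, so $K+1\le J$. Each also satisfies $\Delta_I|I|^{1-p}>1$, so H\"older's inequality gives
\[
K\le\sum_I\Delta_I^{\frac1{2-p}}|I|^{\frac{1-p}{2-p}}\le\Delta^{\frac1{2-p}}T^{\frac{1-p}{2-p}}.
\]
Together these two bounds give $(K+1)^{1-p}T^p\le\Psi_p$. \qed

\subsection{Exact Implementation (Proposition~\ref{prop:net})}

\paragraph{Step 1. The registers.}
The test \eqref{eq:test} is unchanged if each reward $r$ is replaced by $y=r+1\ge0$, so all sums below use $y$. The five shared registers are the constant $1$, the reward $r$, the test register $\alpha$, the sum $S$ over the epoch, and a clock $z$ counting the earlier tokens of the epoch. The copy of scale $\ell$ has a random input $\xi_\ell$, a gate $g_\ell$, and three more registers:
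\begin{itemize}
\item $X_\ell$, the sum over its current cell;
\item $Y_\ell$, the largest sum over one of its completed cells, or $0$ if there is none;
\item $\beta_\ell$, which is $0$ if its current cell is marked and $1$ otherwise.
\end{itemize}
Zero is the correct initial value for each stored quantity, because first cells are marked.

\paragraph{Step 2. The update at a fixed time.}
Every token increases $z$ by $1$. In what follows, right-hand sides use the old register values. For the state token of round $t$, where $z=2t-2$, set
\[
g_\ell\leftarrow\sigma\Bigl(1-\beta_\ell-\sum_{\ell'<\ell}(1-\beta_{\ell'})\Bigr).
\]
This selects the shortest marked cell. For the action--reward token, where $z=2t-1$, set $S\leftarrow S+y$. If $\ell\nmid t$, set $X_\ell\leftarrow X_\ell+y$ and $g_\ell\leftarrow0$. If $\ell\mid t$, put $j=t/\ell+1$ and set
\begin{gather*}
X_\ell\leftarrow0,\qquad g_\ell\leftarrow1,\qquad Y_\ell\leftarrow Y_\ell+\sigma(X_\ell+y-Y_\ell),\\
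\beta_\ell\leftarrow\sigma(\xi_\ell-Tq_j)-\sigma(\xi_\ell-Tq_j-1).
\end{gather*}
This empties the copy. As $\xi_\ell$ and $Tq_j$ are integers, it also marks the next cell with probability exactly $q_j$. At the same token, writing $w_\ell=(S+y)/t+c\ell^{p-1}>0$, set
\[
\alpha\leftarrow\sum_\ell\sigma\Bigl(\frac{Y_\ell}\ell-w_\ell\Bigr)+\sum_{\ell\mid t}\sigma\Bigl(\frac{X_\ell+y}\ell-w_\ell\Bigr).
\]
Then $\alpha>0$ exactly when some cell satisfies \eqref{eq:test}. By induction on the tokens, these updates make the model of Definition~\ref{def:nc} play $(\alg_\theta)^+$.

\paragraph{Step 3. All times in one layer.}
Use $x=\sigma(x)-\sigma(-x)$ for the linear terms. For each clock value $v\in[0,2T-1]$, the increments of all registers then consist of $\cO(\lambda)$ terms $\pm\sigma(x)$, with each $x$ linear in the registers. The coefficients of $x$ are $\cO(1)$, except for that of the constant register, which is $\tO(T)$. The registers have size $\cO(T)$ at the start of every step; in particular $\alpha=0$ there. So all these forms, for all $v$, satisfy $|x|\le\Lambda$ for some $\Lambda=\tO(T)$. With $\zeta=2\Lambda(z-v)$, we have
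\begin{equation}\label{eq:switch}
\one[z=v]\,\sigma(x)=\sigma(x+\zeta)-\sigma(x+\zeta-\Lambda)-\sigma(\zeta)+\sigma(\zeta-\Lambda).
\end{equation}
Indeed, for $z<v$ all four terms vanish. For $z=v$ only the first can be nonzero. For $z>v$ all four arguments are non-negative and the terms cancel.

Summing \eqref{eq:switch} over all terms and all $v$ realizes the whole update with $\cO(T\lambda)$ hidden units. We add them to the first feedforward layer. Their input matrix has rows of norm $\tO(T^2)$, so its norm is $\tO(T^{5/2})$. Their output matrix has one entry $\pm1$ per column, so its norm is $\tO(T^{1/2})$. Dividing the first matrix by $T$ and multiplying the second by $T$ preserves the function and makes both norms $\tO(T^{3/2})$. The controller touches only the registers and $\theta$ touches only the other coordinates, so the two do not interfere. This proves \eqref{eq:size}. \qed

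\end{document}
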